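\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\tbx}{\tilde{\boldsymbol{x}}}

\begin{document}

\title{Quantile Identification in Panels using a Balance Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Chernozhukov, Fern\'andez-Val, Hoderlein, Holzmann and Newey (2015): in a nonseparable panel model with time homogeneity, differences of quantile derivatives identify an average structural derivative for stayers. We describe one set of individuals in two ways and find that the difference between the quantiles of the two periods is exactly a weighted average of individual effects. The existence, continuity and value of the derivative then follow from one passage to the limit, with no implicit function theorem. The argument covers location and scale time effects. It also shows that, under time homogeneity, the effect is identified even if the density of the unobservables is not differentiable in the regressors.
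\end{abstract}

\section{Identification from Differences of Quantiles}

A change in a regressor moves a conditional quantile for two reasons. It changes the outcome of each individual, and it changes the population on which we condition. Panel data can separate the two when the unobservables have the same distribution in every period, given the whole history of regressors. This time homogeneity condition appears in Manski (1987) and Chernozhukov, Fern\'andez-Val, Hahn and Newey (2013), among others. Hoderlein and White (2012) identified a mean derivative for stayers, the individuals whose regressors are equal in two periods. Chernozhukov, Fern\'andez-Val, Hoderlein, Holzmann and Newey (2015), henceforth CFHHN, obtained the quantile version in their Theorem 2.

In this paper we give a simpler proof of that theorem. The original proof differentiates the inverse of the structural function by the inverse and implicit function theorems. It then differentiates a distribution function under the integral in each of its three arguments, converts the result to a conditional expectation, and applies the implicit function theorem again. We keep its change of variables, which is needed to say what the conditional expectation in the theorem means. We replace the differentiations by one exact identity, which is linear in the difference of two quantiles and can be solved by division. What remains of the analysis is that a quantile and three integrals are continuous.

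The link between quantile derivatives and conditional expectations is well known. For linear portfolios it is in Gouri\'eroux, Laurent and Scaillet (2000) and Tasche (2001). Tasche's proof, like that of CFHHN, conditions on all shocks but one and uses the implicit function theorem. Hoderlein and Mammen (2007) established the link for nonseparable models. Hong (2009), Jiang and Fu (2015) and Sasaki (2015) give versions under other regularity conditions. Chernozhukov, Fern\'andez-Val and Newey (2019) apply the formula for the distribution function to discrete choice.

Our argument has three ingredients from earlier work. Like Hoderlein and Mammen (2007), we start from two probabilities that both equal the quantile index. We use the preservation of ranks in a model that is monotone in a scalar shock, as in Matzkin (2003), but only within each type of individual. We establish differentiability by factoring an increment, a device of Carath\'eodory and Hadamard; see Kuhn (1991). The contribution is the exact identity of Lemma \ref{lem}, which we have not seen elsewhere, and the proof built on it.

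Section 2 sets out the model and the effect of interest. Section 3 gives the identity and the identification theorem. Section 4 adds time effects. The proofs of the theorems and the corollary are in the Appendix.

\section{The Model and the Effect of Interest}

We observe scalar outcomes $Y_1,Y_2$ and regressors $\bX=(X_1,X_2)$, with $X_t\in\mathbb{R}^d$. Values $\bx=(x_1,x_2)$ of $\bX$ range over an open set. The following three conditions are Assumptions 1--3 of CFHHN, with the individual effect and the disturbance collected in one vector $U_t$.

\begin{ass}\label{a1}
$Y_t=\phi(X_t,U_t)$ for $t=1,2$.
\end{ass}

\begin{ass}\label{a2}
The distribution $P_{\bx}$ of $U_t$ given $\bX=\bx$ is the same for $t=1,2$.
\end{ass}

\begin{ass}\label{a3}
The unobservable splits as $u=(h,e)$ with $e\in\mathbb{R}$, and:

(i) For each $h$, $\phi$ is continuously differentiable in $(x,e)$. For some constant $C>0$, $\partial_e\phi\geq 1/C$ and $\|\partial_x\phi\|\leq C$ everywhere.

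(ii) $P_{\bx}$ has density $f(u|\bx)=f_E(e|h,\bx)f_H(h|\bx)$, where the conditional density $f_E$ is bounded and continuous in $(e,\bx)$, and $f_H$ is continuous in $\bx$. Every value of $\bX$ has a neighborhood $N$ with $\int\sup_{\bx\in N}f_H(h|\bx)\,dh<\infty$.
\end{ass}

We call $h$ the type of an individual and write $U=(H,E)$ for a draw from $P_{\bx}$. It is useful to separate the regressor value $x$ that enters $\phi$ from the history $\bx$ that selects the population. Let $z=(x,\bx)$, fix $0<\tau<1$, and set
\[
F(y|z)=P_{\bx}\{\phi(x,U)\leq y\},\qquad q(z)=\inf\{y:F(y|z)\geq\tau\}.
\]
By Assumptions \ref{a1} and \ref{a2}, the $\tau$-quantile of $Y_t$ given $\bX=\bx$ is
\begin{equation}\label{Q}
Q_t(\tau|\bx)=q(x_t,\bx).
\end{equation}

To define the effect of interest we change variables from $e$ to the outcome. By Assumption \ref{a3}(i), there is exactly one $u=(h,e)$ of each type with $\phi(x,u)=y$. It is continuous in $(x,y)$, since the solutions at $(x,y)$ and $(\tilde x,\tilde y)$ satisfy $|\tilde e-e|/C\leq|\tilde y-y|+C\|\tilde x-x\|$. Under $P_{\bx}$ the pair $(H,\phi(x,U))$ has density
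\[
p(h,y|z)=\frac{f(u|\bx)}{\partial_e\phi(x,u)},\qquad\text{where } u=(h,e)\text{ solves }\phi(x,u)=y .
\]
This density is continuous in $(y,z)$, and
\begin{equation}\label{dom}
p(h,y|z)\leq C\,(\sup f_E)\,f_H(h|\bx).
\end{equation}
By dominated convergence, the density $g(y|z)=\int p(h,y|z)\,dh$ of $\phi(x,U)$ is continuous in $(y,z)$. In particular $F(q(z)|z)=\tau$.

Let $u_h$ be the individual of type $h$ who is at the quantile, so that $\phi(x,u_h)=q(z)$. We say that $z$ is \emph{regular} if $g(q(z)|z)>0$. At a regular point the effect of interest is
\begin{equation}\label{beta}
\begin{split}
\beta(z)&=E\big[\partial_x\phi(x,U_t)\mid\phi(x,U_t)=q(z),\ \bX=\bx\big]\\
&=\frac{\int\partial_x\phi(x,u_h)\,p(h,q(z)|z)\,dh}{\int p(h,q(z)|z)\,dh}.
\end{split}
\end{equation}
Densities and conditional expectations always refer to these continuous versions, which are also the ones used by CFHHN.

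\section{Quantile Effects for Stayers}

We first explain the source of identification. Take the individuals who are below the quantile and change their regressor from $x$ to $\tilde x$. Ranks may change across types but not within a type. The same individuals are therefore now below a cutoff that depends on the type, namely the new outcome of $u_h$. The new quantile is a single cutoff with the same total mass below it. The mass gained from some types must balance the mass lost from the others, so the new quantile is an average of the cutoffs.

To make this precise, take two points $z=(x,\bx)$ and $\tilde z=(\tilde x,\tbx)$, with quantiles $q=q(z)$ and $\tilde q=q(\tilde z)$. With $u_h$ defined at $z$, let
\[
S=\{u:\phi(x,u)\leq q\},\qquad \Delta(h)=\phi(\tilde x,u_h)-\phi(x,u_h),
\]
and let $w(h)$ be the mean of $p(h,\cdot|\tilde z)$ between $q+\Delta(h)$ and $\tilde q$:
\[
w(h)=\int_0^1p\big(h,\ r\tilde q+(1-r)(q+\Delta(h))\,\big|\,\tilde z\big)\,dr .
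\]

\begin{lemma}\label{lem}
Under Assumptions \ref{a2} and \ref{a3},
\begin{equation}\label{bal}
\int\big[\tilde q-q-\Delta(h)\big]\,w(h)\,dh=P_{\bx}(S)-P_{\tbx}(S).
\end{equation}
\end{lemma}

\begin{proof}
Because $\phi$ is strictly increasing in $e$, an individual $u$ of type $h$ belongs to $S$ if and only if $\phi(\tilde x,u)\leq\phi(\tilde x,u_h)=q+\Delta(h)$. Also $P_{\bx}(S)=\tau=F(\tilde q|\tilde z)$. The right side of (\ref{bal}) is therefore
\[
P_{\tbx}\{\phi(\tilde x,U)\leq\tilde q\}-P_{\tbx}\{\phi(\tilde x,U)\leq q+\Delta(H)\}
=\int\!\!\int_{q+\Delta(h)}^{\tilde q}p(h,y|\tilde z)\,dy\,dh,
\]
which is the left side.
\end{proof}

The right side of (\ref{bal}) is the change in population. It is zero when we compare two periods for the same history $\bx$. To differentiate $Q_1$ and $Q_2$ separately we need it to be smooth, for which we use the remaining smoothness hypothesis of CFHHN's Theorem 2.

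\begin{ass}\label{a4}
$f(u|\bx)$ is continuously differentiable in $\bx$, and every value of $\bX$ has a neighborhood $N$ with $\int\sup_{\bx\in N}\|\partial_{\bx}f(u|\bx)\|\,du<\infty$.
\end{ass}

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, $0<\tau<1$, and the density of $Y_t$ given $\bX=\bx$ is positive at $Q_t(\tau|\bx)$. Then this quantile is the only solution of $\Pr(Y_t\leq y|\bX=\bx)=\tau$, and $Q_t(\tau|\cdot)$ is continuously differentiable near $\bx$. If also $\bx=(x,x)$, then
\begin{equation}\label{id}
\begin{split}
\partial_{x_2}Q_2(\tau|\bx)-\partial_{x_2}Q_1(\tau|\bx)
&=\partial_{x_1}Q_1(\tau|\bx)-\partial_{x_1}Q_2(\tau|\bx)\\
&=E\big[\partial_x\phi(x,U_t)\mid\phi(x,U_t)=q(x,\bx),\ X_1=X_2=x\big].
\end{split}
\end{equation}
\end{theorem}

CFHHN state the positivity condition on the interior of the support of $Y_t$, and their proof uses it at the quantile. When the support is an interval, every quantile with $0<\tau<1$ is interior, so Theorem \ref{main} gives their conclusion for all $\tau$ and $\bx$. For any other support it gives the conclusion at every interior quantile.

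The conclusion can fail at a gap in the support, so their statement has to be read in this way. For example, let $d=1$, $\phi(x,h,e)=e$, $H$ be standard normal, and
\[
f_E(e|h,\bx)=\Phi(x_1)k(e+2)+[1-\Phi(x_1)]k(e-2),\qquad k(e)=\max\{1-|e|,0\},
\]
where $\Phi$ is the normal distribution function. Assumptions \ref{a1}--\ref{a4} hold and the density is positive on the interior of its support. Yet the median jumps across $(-1,1)$ at $x_1=0$.

The identity also has content for movers, and for populations that do not vary smoothly with $\bx$.

\begin{corollary}\label{cor}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and the density of $Y_2$ given $\bX=\bx$ is positive at $Q_2(\tau|\bx)$. Let $u_h$ solve $\phi(x_1,u_h)=Q_1(\tau|\bx)$. Then, for some probability density $\omega$,
\begin{equation}\label{mov}
Q_2(\tau|\bx)-Q_1(\tau|\bx)=\int\big[\phi(x_2,u_h)-\phi(x_1,u_h)\big]\,\omega(h)\,dh .
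\end{equation}
If also $\bx=(x,x)$, then $Q_2-Q_1$ is differentiable at $\bx$, and
\[
\partial_{x_2}(Q_2-Q_1)=-\partial_{x_1}(Q_2-Q_1)=\beta(x,\bx).
\]
\end{corollary}

The second statement is a quantile counterpart of Theorem 7 of Chernozhukov, Fern\'andez-Val and Newey (2019), which concerns differences of choice probabilities and likewise does not assume Assumption \ref{a4}.

As an illustration, take the random coefficient model $\phi(x,h,e)=x'h+e$, with $h$ confined to a bounded set. Equation (\ref{mov}) becomes
\[
Q_2(\tau|\bx)-Q_1(\tau|\bx)=(x_2-x_1)'\int h\,\omega(h)\,dh .
\]
Thus the difference of quantiles reflects a positively weighted average of the coefficients at every such $\bx$. For movers the weights depend on the unknown model. For stayers they reduce to the density of $H$ among the individuals at the quantile.

\section{Location and Scale Time Effects}

We now replace Assumption \ref{a1} by the more general model of CFHHN's Section 5.

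\begin{ass}\label{a5}
$Y_t=\mu_t(X_t)+\sigma_t(X_t)\phi(X_t,U_t)$ for $t=1,2$, where $\mu_t$ and $\sigma_t>0$ are continuously differentiable.
\end{ass}

The functions $q$ and $\beta$ are still defined from $\phi$. Let $\sigma=\sigma_2/\sigma_1$. For stayers, $\bx=(x,x)$, the quantile effect in period $t$ is
\[
\theta_t=\partial_x\mu_t(x)+\partial_x\sigma_t(x)\,q(x,\bx)+\sigma_t(x)\,\beta(x,\bx).
\]

\begin{theorem}\label{time}
Suppose that Assumptions \ref{a2}--\ref{a5} hold, $\bx=(x,x)$, and the density of $Y_t$ given $\bX=\bx$ is positive at $Q_t(\tau|\bx)$. Then $Q_1$ and $Q_2$ are continuously differentiable near $\bx$, and at $\bx$
\[
\theta_1=\partial_{x_1}Q_1-\partial_{x_1}Q_2/\sigma(x),\qquad
\theta_2=\partial_{x_2}Q_2-\sigma(x)\,\partial_{x_2}Q_1 .
\]
Moreover, for every $0<\rho<1$,
\begin{equation}\label{line}
Q_2(\rho|\bx)=\mu_2(x)-\sigma(x)\mu_1(x)+\sigma(x)\,Q_1(\rho|\bx).
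\end{equation}
\end{theorem}

This contains Theorem 5 of CFHHN. Their time-averaged effect is $(\theta_1+\theta_2)/2$. Their formulas for $\sigma(x)$ and $\mu_2(x)-\sigma(x)\mu_1(x)$ are the slope and intercept of the line (\ref{line}).

\appendix

\section{Proof of Theorem \ref{main}}

By (\ref{Q}) and the chain rule, it is enough to show that $q$ is the unique solution of $F(y|z)=\tau$ and is continuously differentiable near each regular point, with $\partial_xq=\beta$. Indeed, the hypothesis says that $(x_t,\bx)$ is regular, and we would then have
\begin{equation}\label{chain}
\partial_{x_s}\big[q(x_t,\bx)\big]=1(s=t)\,\beta(x_t,\bx)+\gamma_s(x_t,\bx),
\end{equation}
where $\gamma_s$ is the derivative of $q$ in the $s$th block of $\bx$. When $x_1=x_2$ the last term is the same for both periods, and subtraction gives (\ref{id}).

\medskip
\emph{Continuity.} Let $z_0$ be regular. Since $g(\cdot|z_0)$ is continuous and positive at $q(z_0)$, for every $\varepsilon>0$ the inequalities
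\[
F(q(z_0)-\varepsilon\,|\,z)<\tau<F(q(z_0)+\varepsilon\,|\,z)
\]
hold at $z=z_0$. This gives uniqueness. They continue to hold for $z$ near $z_0$ by Scheff\'e's (1947) theorem, which says that pointwise convergence of probability densities to a probability density implies convergence in total variation. So $q$ is continuous at every regular point. As $g$ is continuous, the regular points form an open set.

\medskip
\emph{Differentiability.} Let $z$ and $\tilde z$ lie in a small ball of regular points around $z_0$. The fundamental theorem of calculus gives $\Delta(h)=(\tilde x-x)'D(h)$ and $P_{\tbx}(S)-P_{\bx}(S)=(\tbx-\bx)'b$, where
\[
D(h)=\int_0^1\partial_x\phi\big(x+r(\tilde x-x),u_h\big)\,dr,\qquad
b=\int_S\int_0^1\partial_{\bx}f\big(u\,|\,\bx+r(\tbx-\bx)\big)\,dr\,du .
\]
Lemma \ref{lem} now reads
\begin{equation}\label{fac}
(\tilde q-q)\int w\,dh=(\tilde x-x)'\int Dw\,dh-(\tbx-\bx)'b .
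\end{equation}

The three coefficients $\int w$, $\int Dw$ and $b$ are continuous in $(z,\tilde z)$ by dominated convergence. For the first two, $w(h)$ and $D(h)$ are continuous for each $h$, $\|D\|\leq C$, and $w$ is dominated by (\ref{dom}) and Assumption \ref{a3}(ii). For $b$, Assumption \ref{a4} provides the bound. The indicator $1(u\in S)$ is continuous at $z$ unless $\phi(x,u)=q(z)$, which excludes one value of $e$ for each $h$ and hence a null set.

At $\tilde z=z$ we have $w(h)=p(h,q|z)$ and $D(h)=\partial_x\phi(x,u_h)$. Thus $\int w=g(q|z)>0$, and $\int Dw/\int w=\beta(z)$ by (\ref{beta}). Shrinking the ball if necessary, we can divide (\ref{fac}) by $\int w$ to get
\[
q(\tilde z)-q(z)=(\tilde z-z)'G(z,\tilde z)
\]
with $G$ continuous. By the definition of the derivative, $q$ has the continuous gradient $G(z,z)$, whose first block is $\beta(z)$. \qed

\section{Proof of Corollary \ref{cor}}

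Apply Lemma \ref{lem} with $z=(x_1,\bx)$ and $\tilde z=(x_2,\bx)$, so that the right side of (\ref{bal}) is zero. Since $\tilde z$ is regular, $p(h,\tilde q|\tilde z)>0$ for a set of $h$ of positive measure. On that set $w(h)>0$, by continuity of $p$ in $y$. This gives (\ref{mov}) with $\omega=w/\int w$.

Near a regular stayer history $(x,x)$, equation (\ref{mov}) says that $Q_2-Q_1=(x_2-x_1)'\int Dw/\int w$. The ratio tends to $\beta(x,(x,x))$ as $\bx\to(x,x)$ by the argument of Appendix A, where Assumption \ref{a4} was used only for $b$. The stated derivatives follow. \qed

\section{Proof of Theorem \ref{time}}

Quantiles commute with increasing affine maps, so
\[
Q_t(\tau|\bx)=\mu_t(x_t)+\sigma_t(x_t)\,q(x_t,\bx).
\]
This holds at every quantile index, and eliminating $q$ at $x_1=x_2=x$ gives (\ref{line}). The density of $Y_t$ at its quantile is $g(q(z)|z)/\sigma_t(x)$ with $z=(x,\bx)$, so $z$ is regular and $q$ is continuously differentiable near $z$ by Appendix A. The product rule and (\ref{chain}) give
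\[
\partial_{x_s}Q_t(\tau|\bx)=1(s=t)\,\theta_t+\sigma_t(x)\,\gamma_s(z).
\]
Eliminating $\gamma_s$ between $t=1$ and $t=2$ gives the formulas for $\theta_1$ and $\theta_2$. \qed

\end{document}
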